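# Decomposition with averaged trial points: nearly tight iteration bounds for two-stage stochastic mixed-integer programs with a binary first stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benders-type methods for stochastic mixed-integer programs with $n$ binary first-stage variables converge because a cut can be made tight at every binary point. This argument allows $2^n$ iterations, even when a few well-chosen cuts would settle the instance. We assume finitely many scenarios, relatively complete recourse, and a family of cuts that can be separated at fractional points. We propose to generate cuts at averages of randomly drawn good solutions of the master program. For every $2\le K\le 2^n$, this method reaches the best bound that any $K$ cuts of the family can give in $\exp(O(\sqrt{n\log n\log K}))$ expected iterations. If those cuts prove the optimal value and exclude all nonoptimal decisions, it stops with an optimal solution within the same bound. The method does not know $K$, and the subproblem solver may break ties arbitrarily. Conversely, let $n$ be a large power of two and $n^2\le K\le\exp(c_0n/\log n)$, with $c_0$ a small constant. Every method that sees the recourse only through cuts selected by convex criteria needs $\exp(\Omega(\sqrt{n\log K/\log n}))$ iterations on some two-scenario instance solved by $K$ cuts. Both bounds count iterations, not running time.

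**Key words.** Stochastic Programming – Decomposition – Branch-and-Cut – Iteration Complexity – Halfspace Depth

## 1. Introduction

This paper takes up a question raised by the decomposition methods of Sen and Sherali [2006] for stochastic mixed-integer programming (SMIP). Their $D^2$-BAC algorithm reads a disjunction off the branch-and-cut tree of each scenario and convexifies it into a linear cut for the master program. Such a cut can be made tight at the current first-stage decision, because a binary vector is an extreme point. Tightness at binary points also underlies the methods of Laporte and Louveaux [1993], Sherali and Fraticelli [2002], and Zou, Ahmed, and Sun [2019]. All of these methods are built in the hope that a small number of cuts will describe the recourse well enough. Suppose that this hope is justified, so that some $K$ cuts would do. How many iterations does it take to do as well as they do?

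Existing bounds do not answer this question. The tightness argument counts first-stage decisions, of which there can be $2^n$, and the same count appears in the recent multistage bound of Leclère [2026]. Exponential growth is unavoidable in the worst case (Basu and Oertel [2017], Basu et al. [2023]), if only because some instances require exponentially many cuts (Jeroslow [1975], Hijazi, Bonami, and Ouorou [2014]). Better bounds are known for special classes, such as the random packing problems of Dey, Molinaro, and Xu [2026]. When all candidate cuts are explicitly available, covering methods find a nearly smallest sufficient subset (see Clarkson [1993]). A decomposition method, however, sees only the cuts that its subproblems return. We know of no earlier general bound of the form $2^{o(n)}$ in this setting, even for polynomial $K$.

We show that the answer is $\exp(\sqrt{n\log K})$, up to logarithmic factors in the exponent.

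- Theorem 1 gives the upper bound $\exp(O(\sqrt{n\log n\log K}))$. It assumes a binary first stage, relatively complete recourse, and cuts that can be separated at fractional points. In particular, a bound attainable with polynomially many cuts is attained in $n^{O(\sqrt n)}$ expected iterations. A bound attainable with $2^{o(n)}$ cuts is attained in $2^{o(n)}$ expected iterations.
- Theorem 2 gives the lower bound $\exp(\Omega(\sqrt{n\log K/\log n}))$, for $n$ a large power of two and $n^2\le K\le\exp(c_0n/\log n)$. It applies to methods that select cuts by convex criteria. These include the usual Lagrangian, Pareto-optimal and normalized cuts, even when each scenario is convexified exactly.

The algorithm changes only the point at which cuts are generated. Separation at interior or averaged points is a familiar heuristic (Ben-Ameur and Neto [2007], Papadakos [2008]). Measuring progress by halfspace depth is the idea behind centerpoint methods (Basu and Oertel [2017]), and our sampling device is due to Valiant and Vazirani [1986]. The new ingredient is Proposition 1: a sample of binary points, possibly much smaller than the dimension, usually has a subsample whose average is deep. The upper bound resembles the known bound for finding resolution proofs (Ben-Sasson and Wigderson [2001]), but the argument is different.

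Section 2 describes the setting and proves the depth estimate. Section 3 presents the algorithm, and Section 4 the lower bound.

## 2. Generating cuts at averages of binary points

Consider the problem

$$v^*=\operatorname*{Min}_{x\in X}F(x),\qquad F(x)=c^\top x+\sum_{\omega\in\Omega}p(\omega)f(x,\omega),\tag{1}$$

$$f(x,\omega)=\operatorname{Min}\{g^\top y\mid Wy\ge r(\omega)-T(\omega)x,\ y\ge0,\ y_j\text{ binary for }j\in J_2\}.\tag{2}$$

Here $n\ge2$, the set $X\subseteq\{0,1\}^n$ is nonempty, and $\Omega$ is a finite set of scenarios with probabilities $p(\omega)$. We assume that $f(\cdot,\omega)$ is finite on $X$. After adding a constant, we may take it to be nonnegative.

### 2.1. Cuts, master programs, and subproblems

A *cut* for scenario $\omega$ is an affine function $\psi$ with $\psi(x)\le f(x,\omega)$ for all $x\in X$. Let $\mathcal K$ be a collection that contains a finite set $\mathcal K(\omega)$ of cuts for each scenario, and let $|\mathcal K|$ be the total number of cuts. Put

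$$f_{\mathcal K}(x,\omega)=\max\big(\{0\}\cup\{\psi(x)\mid\psi\in\mathcal K(\omega)\}\big),\qquad F_{\mathcal K}(x)=c^\top x+\sum_\omega p(\omega)f_{\mathcal K}(x,\omega).$$

The corresponding master program has value $v(\mathcal K)=\operatorname{Min}_{x\in X}F_{\mathcal K}(x)\le v^*$. We say that $\mathcal K$ *solves* (1) if $v(\mathcal K)=v^*$ and every minimizer of $F_{\mathcal K}$ over $X$ is optimal for (1).

Our assumption on the subproblems is the following.

**(S)** *For each $\omega$ there are a family $\mathcal F(\omega)$ of cuts and a routine which, given $z\in\operatorname{conv}X$, returns a cut $\ell$ for $\omega$ such that*

$$\ell(z)\ge\psi(z)\qquad\text{for all }\psi\in\mathcal F(\omega).\tag{3}$$

Nothing is assumed about the strength of $\ell$ away from $z$. The routine may choose among the cuts satisfying (3) in any way, even adversarially. There are three standard examples.

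1. *Continuous recourse.* The second-stage LP at $z$ is a routine for the family of ordinary Benders' cuts.

2. *Branch-and-cut trees.* Suppose that the terminal nodes of a partial or complete tree define polytopes $P_q$ that cover the feasible pairs $(x,y)$ of the scenario. Minimizing $g^\top y$ over the points of $\operatorname{conv}\bigcup_qP_q$ with $x=z$ is an LP (Balas [1979]). Its dual is a routine for the family of all affine $\psi$ with $\psi(x)\le g^\top y$ on every $P_q$.

3. *All cuts.* The Lagrangian dual
$$\operatorname*{Max}_\lambda\Big\{\lambda^\top z+\operatorname*{Min}_{x\in X}\,[f(x,\omega)-\lambda^\top x]\Big\}$$
is a routine for the family of all cuts (see Chen and Luedtke [2022]). The inner problem is a single-scenario MIP.

The single-cut form of decomposition, which $D^2$-BAC uses, is a special case of this setting. One regards $\sum_\omega p(\omega)f(\cdot,\omega)$ as the only scenario, with the family of cuts $\sum_\omega p(\omega)\psi_\omega$, $\psi_\omega\in\mathcal F(\omega)$. The weighted sum of the scenario answers satisfies (3). In this form $|\mathcal K|$ counts aggregated cuts, and the number of scenarios does not appear in our upper bound.

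### 2.2. An illustration

Let $X=\{0,1\}^n$ with $n\ge3$, let $c=0$, and let there be one scenario. Put $f(x)=2$ if $x$ has an even number of ones, and $f(x)=1$ otherwise. For binary $u$, the distance $\delta_u(x)=\|x-u\|_1$ is affine on the unit cube. By the description of the parity polytope in Jeroslow [1975], the nonvertical facets of the convexified epigraph of $f$ are

$$\eta\ge1\qquad\text{and}\qquad\eta\ge2-\delta_u(x)\quad(u\text{ even}).$$

The first cut alone proves the optimal value.

Every binary point lies on a facet of the second kind. A routine that is asked only about binary points may therefore always return such a facet. Each of these is positive at just one even point, so the master value stays at $0$ until $2^{n-1}$ of them have been collected. This holds however the binary trial points are chosen.

Now let $z$ be the midpoint of two binary points that differ in at least three coordinates. Then $\delta_u(z)\ge3/2$ for every $u$, and a routine that returns facets must return $\eta\ge1$.

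In general an average does not force the routine to reveal the best cut. We will show that it can force the returned cut to match the best one on a sizable set of points.

### 2.3. The depth of a random average

Let $A\subseteq\{0,1\}^n$ be nonempty. A point $z$ is *$q$-deep* in $A$ if every affine function $\varphi$ with $\varphi(z)\ge0$ is nonnegative on at least $q|A|$ points of $A$. This is Tukey's halfspace depth.

**Proposition 1.** *Let $m\ge1$ be an integer and put*

$$q=\frac{1}{2m}\,(m+1)^{-n/m}.\tag{4}$$

*Draw $x^1,\dots,x^m$ independently and uniformly from $A$. With probability at least $1-2^{-m}$, some nonempty subfamily of these points has an average that is $q$-deep in $A$. Consequently, for some $j\le m$, at least $2^{-m-1}|A|^j$ of the tuples in $A^j$ have a $q$-deep average.*

*Proof.* Call $z$ *shallow* if it is not $q$-deep. For each shallow $z$, fix an affine $\varphi_z$ with $\varphi_z(z)\ge0$ such that

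$$A(z)=\{x\in A\mid\varphi_z(x)\ge0\}$$

has fewer than $q|A|$ elements. If a shallow $z$ is the average of some points of $A$, then at least one of those points lies in $A(z)$.

Call an $m$-tuple *bad* if all its nonempty subfamilies have shallow averages. Call it *ordered* if, for $r=1,\dots,m$, the average $z^r$ of $x^r,\dots,x^m$ is shallow and $x^r\in A(z^r)$. Every bad tuple can be permuted into an ordered one: move to the front an entry that lies in $A(z^1)$, and repeat with the remaining entries.

We now count the ordered tuples. The sum $x^1+\dots+x^m$ takes at most $(m+1)^n$ values. This sum and the entries $x^1,\dots,x^{r-1}$ determine $z^r$, which leaves fewer than $q|A|$ choices for $x^r$. Hence there are at most $(m+1)^n(q|A|)^m$ ordered tuples. The number of bad tuples is therefore at most

$$m!\,(m+1)^n(q|A|)^m\le2^{-m}|A|^m.$$

This proves the first assertion.

A deep subfamily thus exists with probability at least $1/2$, and there are fewer than $2^m$ nonempty index sets. So some fixed index set has a deep average with probability at least $2^{-m-1}$. Take $j$ to be its size. □

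## 3. Decomposition with averaged trial points

Proposition 1 suggests the following plan. Suppose that $K$ unknown cuts give a better bound than the current master program. Each decision that the master undervalues is then improved by one of these cuts. Hence one cut $\psi$ improves a set $A$ that contains a fraction $1/K$ of such decisions. A sample of $m$ undervalued decisions falls inside $A$ with probability about $K^{-m}$. If its average $z$ is deep in $A$, then any cut satisfying (3) is at least as good as $\psi$ on a fraction $q$ of $A$. The iteration count comes from balancing $K^m$ against $1/q$.

To sample good decisions, we solve the master program with random parity constraints. Each such constraint is modeled with one additional integer variable. The method is stated in Figure 1, where $f_k$ and $F_k$ denote $f_{\mathcal K}$ and $F_{\mathcal K}$ for the cuts collected before iteration $k$.

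---

- **0. Initialize.** Start with no cuts, $k=1$, and the upper bound $U=\infty$.
- **1. Solve the master program.** Compute $v_k=\operatorname{Min}_{x\in X}F_k(x)$ and a minimizer $x^0$. If $U\le v_k$, stop and return the incumbent.
- **2. Form the trial point.** Draw $i\in\{0,\dots,n+1\}$ and $j\in\{1,\dots,n\}$ independently and uniformly. For each $r=1,\dots,j$, draw a fresh uniform pair $M\in\{0,1\}^{i\times n}$, $b\in\{0,1\}^i$, and let
$$x^r\in\operatorname{argmin}\{F_k(x)\mid x\in X,\ Mx\equiv b\pmod 2\}.\tag{5}$$
If (5) is infeasible, let $x^r=x^0$. Put $z=(x^1+\dots+x^j)/j$.
- **3. Update the approximation.** For each $\omega$, call the routine at $z$ and add its cut. If $j=1$, evaluate $F(z)$ and update $U$ and the incumbent. Increase $k$ by one and go to Step 1.

**Fig. 1.** The averaging algorithm

---

The choice $i=0$, $j=1$ is the usual Benders' iteration. For a real number $v$, let

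$$R_k(v)=\{x\in X\mid F_k(x)<v\}.$$

The next result is the isolation argument of Valiant and Vazirani [1986].

**Proposition 2.** *If $R=R_k(v)$ is nonempty, there is an $i\in\{1,\dots,n+1\}$ for which (5) returns each $x\in R$ with probability at least $1/(8|R|)$.*

*Proof.* Choose $i$ with $2|R|\le2^i<4|R|$. The events $Mx\equiv b$, for $x\in R$, have probability $2^{-i}$ and are pairwise independent. Hence a given $x$ is the only point of $R$ satisfying the parity constraints with probability at least

$$2^{-i}\big(1-|R|2^{-i}\big)\ge2^{-i-1}\ge\frac1{8|R|}.$$

In that event $x$ is the unique minimizer in (5), because $F_k\ge v$ on $X\setminus R$. □

Now fix a collection $\mathcal K$ with $\mathcal K(\omega)\subseteq\mathcal F(\omega)$ and $|\mathcal K|\le K$, where $K\ge1$. It is used only in the analysis. Call iteration $k$ *open at level $v$* if $R_k(v)$ is nonempty and at least half of its points satisfy $F_{\mathcal K}(x)\ge v$.

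**Proposition 3.** *Assume (S). For every $v$ and every integer $m$ with $1\le m\le n$, the expected number of iterations that are open at level $v$ is at most*

$$24\,n^4K^2(32K)^m(m+1)^{n/m}.\tag{6}$$

*Proof.* For $\psi\in\mathcal K(\omega)$, define

$$A_k(\omega,\psi)=\{x\in R_k(v)\mid f_k(x,\omega)<\psi(x)\},\qquad\Phi_k=\sum_\omega\sum_{\psi\in\mathcal K(\omega)}|A_k(\omega,\psi)|.$$

Cuts are never removed, so these sets can only shrink as $k$ grows. Also $\Phi_1\le K2^n$.

Condition on the history before an open iteration $k$, and write $R=R_k(v)$. If $x\in R$ belongs to none of the sets $A_k(\omega,\psi)$, then $F_{\mathcal K}(x)\le F_k(x)<v$. Since the iteration is open, it follows that $\Phi_k\ge|R|/2>0$. Let $A=A_k(\omega,\psi)$ be the largest of these sets. Then

$$|A|\ge\Phi_k/K\ge|R|/(2K).\tag{7}$$

With $q$ as in (4), call the iteration *successful* if its trial point $z$ is $q$-deep in $A$.

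We first bound the probability of success. With probability $1/(n(n+2))$, Step 2 draws the $i$ of Proposition 2 and the $j$ of Proposition 1. Given this, the points $x^r$ are independent. By (7), each equals any prescribed point of $A$ with probability at least $1/(16K|A|)$. Summing over the tuples in $A^j$ that have a deep average, we find that the probability of success is at least

$$\frac{2^{-m-1}(16K)^{-j}}{n(n+2)}\ \ge\ \pi:=\frac1{6n^2(32K)^m}.$$

Next we bound the number of successes. In a successful iteration, let $\ell$ be the cut returned for $\omega$. By (3), the affine function $\ell-\psi$ is nonnegative at $z$. It is therefore nonnegative on at least $q|A|$ points of $A$, and none of these points belongs to $A_{k+1}(\omega,\psi)$. By (7),

$$\Phi_{k+1}\le(1-q/K)\,\Phi_k.$$

An open iteration requires $\Phi_k\ge1$. Hence, in every run, the number of successes is at most

$$1+\frac Kq\ln(K2^n)\le\frac{2nK^2}{q}\le4n^2K^2(m+1)^{n/m}.$$

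The expected number of successes is at least $\pi$ times the expected number of open iterations. Dividing by $\pi$ gives (6). □

**Theorem 1.** *Assume (S), and let $\mathcal K$ be any collection of at most $K$ cuts from the families $\mathcal F(\omega)$, where $K\ge1$. Put*

$$\Gamma(n,K)=n^4\min_{m\in\{1,\dots,n\}}(32K)^{m+2}(m+1)^{n/m}.$$

*(a) The expected number of iterations of the averaging algorithm with $v_k<v(\mathcal K)$ is at most $\Gamma(n,K)$.*

*(b) If $\mathcal K$ solves (1), the algorithm stops with an optimal solution after at most $\Gamma(n,K)$ iterations in expectation.*

*For $2\le K\le2^n$ we have $\Gamma(n,K)=\exp(O(\sqrt{n\log n\log K}))$. If $K=2^{o(n)}$, then $\Gamma(n,K)=2^{o(n)}$.*

*Proof.* Every iteration with $v_k<v(\mathcal K)$ is open at level $v(\mathcal K)$. So (a) follows from Proposition 3.

For (b), use the finiteness of $X$ to choose $v'>v^*$ such that $F_{\mathcal K}(x)\ge v'$ for every nonoptimal $x$. The set $R_k(v')$ contains all optimal solutions and is never empty. An iteration that does not stop in Step 1 is of at least one of three kinds.

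1. It has $v_k<v^*$, and hence is open at level $v^*$.
2. It is open at level $v'$.
3. It has $U>v^*$, and more than half of the points of $R_k(v')$ are optimal.

Proposition 3 bounds the expected number of each of the first two kinds. By Proposition 2, an iteration of the third kind has $j=1$ and an optimal trial point with probability at least $1/(16n(n+2))$. Once this happens, $U=v^*$. The expected total is therefore at most twice (6) plus $16n(n+2)$. For the minimizing $m$, this is at most $\Gamma(n,K)$. At termination $v^*\le U\le v_k\le v^*$, so the incumbent is optimal.

Finally, for each admissible $m$,

$$\ln\Gamma(n,K)\le4\ln n+(m+2)\ln(32K)+\frac nm\ln(m+1).$$

The choice $m=\min\{n,\lceil\sqrt{n\ln n/\ln K}\,\rceil\}$ gives the first estimate. If $\ln K=o(n)$, then $\limsup n^{-1}\ln\Gamma\le m^{-1}\ln(m+1)$ for every fixed $m$, which gives the second. □

*Remark 1.* The algorithm has no parameters, so Theorem 1 holds for all collections $\mathcal K$ at once. For example, suppose that some run of $D^2$-BAC reaches a bound $v$ with $K$ optimality cuts, under the most fortunate choices of trial points, trees and facets. The single-cut averaging algorithm with the Lagrangian routine then reaches $v$ in at most $\Gamma(n,K)$ expected iterations, whatever the number of scenarios.

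*Remark 2.* Partial solves are covered as well. If the routine guarantees only $\ell(z)\ge\psi(z)-\epsilon$, then (S) holds for the cuts $\psi-\epsilon$. Part (a) follows with $v(\mathcal K)-\epsilon$ in place of $v(\mathcal K)$.

*Remark 3.* The proof does not use the form (2) of the recourse. It applies to any functions $f(\cdot,\omega)$ that satisfy (S), and in particular to outer approximation of a convex objective over binary points.

## 4. The limits of cut selection

One might hope that a better choice of cuts would make the number of iterations polynomial in $n$ and $K$. We now show that this is impossible for a broad class of selection rules.

### 4.1. Convex selection rules

A *request* is a ranking, with ties allowed, of the affine functions on $\Re^n$. We require that the functions ranked strictly above any given one form a convex set. An *answer* for scenario $\omega$ is a top-ranked member of the set of all cuts for $\omega$. We admit only requests that have an answer for every recourse function. Examples are:

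- the largest value at a point $z$, as in (S);
- the same, with ties broken by the value at a core point (Magnanti and Wong [1981]);
- the largest violation divided by a positive convex normalization (as in Fischetti, Salvagnin, and Zanette [2010]);
- the largest intercept for a prescribed slope, as in dual decomposition.

A *cut-based method* knows $X$, $c$, the probabilities and $K$, but learns about the recourse only through answers. In each iteration it makes one request per scenario and adds the answers to its master program. It may use randomization and unlimited computation. The averaging algorithm with the Lagrangian routine is such a method, since a highest cut at a binary point $z$ has value $f(z,\omega)$ there.

**Theorem 2.** *There are constants $c_0,c_1>0$ and $n_0$ with the following property. Let $n\ge n_0$ be a power of two, and let $K$ be an integer with $n^2\le K\le\exp(c_0n/\log n)$. For every cut-based method there are an instance of (1)–(2) and a rule for answering requests such that:*

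*(a) $X=\{0,1\}^n$, there are two scenarios, the recourse has $O(K)$ rows and $O(n)$ columns, and $v^*=1/2$;*

*(b) a collection of at most $K$ cuts solves the instance;*

*(c) with probability at least $3/4$, the master value is at most $1/8$ throughout the first $\exp(c_1\sqrt{n\log K/\log n})$ iterations.*

We first construct an instance in which every cut is weak on a certain set of decisions. We then raise the recourse cost at randomly chosen points, so that $K$ strong cuts become valid. Any given point is so unlikely to be affected that the answers do not change.

### 4.2. An instance with only weak cuts

Put $h=n/2\ge16$ and write $x=(u,u')$ with $u,u'\in\{0,1\}^h$. We use the affine coordinates

$$d_i=u_i-u_i',\qquad e_i=1-u_i-u_i'\qquad(i=1,\dots,h),$$

and we set $t=\sum_ie_i$. The binary points are exactly those for which, for each $i$, one of $d_i,e_i$ is zero and the other is $\pm1$. Let $s$ be a power of two with $2\le s\le h/4$, and define

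$$Z=\{x\text{ binary}\mid e=0\},\qquad V=\{x\text{ binary}\mid t\ge-2,\ \|d\|_2^2\le s(t+3)^2\}.$$

On $Z$, the vector $d$ ranges over $\{\pm1\}^h$.

**Proposition 4.** *An affine function that is nonpositive on $V$ is positive on at most a fraction $\exp(-s/(10\log_2h))$ of $Z$.*

*Proof.* Let $C=\{d\mid(d,0)\in\operatorname{conv}V\}$, in the coordinates $(d,e)$.

*Step 1.* Let $I,J$ be disjoint index sets with $|I|=s$ and $|J|=j$, where $j$ is even and $s\le j\le h/2$. We claim that $d^0+d^1\in C$ whenever $d^0$ is supported on $I$, $d^1$ is supported on $J$, and

$$\|d^0\|_\infty\le1,\qquad\|d^1\|_\infty\le\tfrac23\sqrt{s/j}.\tag{8}$$

Let $\tau$ be the least nonnegative even integer with $s(\tau+3)^2\ge s+j$. By minimality, $\tau\le\sqrt{j/s}$, and so $2/(\tau+2)\ge\frac23\sqrt{s/j}$. Let $O$ be the complement of $I\cup J$. Its size is even and at least $h/4\ge\max\{\tau,2\}$.

Take sign vectors $\sigma^0$ on $I$ and $\sigma^1$ on $J$, extended by zeros. The binary points with $d=\sigma^0+\sigma^1$ and $\sum_{i\in O}e_i=\tau$ lie in $V$. Their average is

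$$\big(\sigma^0+\sigma^1,\ \tau\mathbf 1_O/|O|\big).$$

The binary points with $d=\sigma^0$, $\sum_{i\in J}e_i=0$ and $\sum_{i\in O}e_i=-2$ also lie in $V$. Their average is

$$\big(\sigma^0,\ -2\cdot\mathbf 1_O/|O|\big).$$

Combining these averages with weights $2/(\tau+2)$ and $\tau/(\tau+2)$ gives $\sigma^0+\frac2{\tau+2}\sigma^1\in C$. The claim follows by convexity.

*Step 2.* Put $\rho^2=s/(5\log_2h)$. We show that $C$ contains

$$Q=\{d\mid\|d\|_\infty\le1,\ \|d\|_2\le\rho\}.$$

Let $d\in Q$, and assume by symmetry that $|d_1|\ge|d_2|\ge\cdots$. Let $d^0$ be the restriction of $d$ to $I=\{1,\dots,s\}$. For $0\le b<\log_2(h/s)$, let $w^b$ be its restriction to $\{2^bs+1,\dots,2^{b+1}s\}$, and put

$$\mu_b=|d_{2^bs}|,\qquad\lambda_b=\tfrac32\,2^{b/2}\mu_b.$$

If $\lambda_b=0$, then $w^b=0$. Otherwise $d^0+w^b/\lambda_b\in C$ by (8). Also $d^0\in C$.

The entries of $d$ in positions $2^{b-1}s+1,\dots,2^bs$ have absolute value at least $\mu_b$. Hence $\sum_b2^{b-1}s\mu_b^2\le\rho^2$, and the Cauchy–Schwarz inequality gives

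$$\sum_b\lambda_b\le\tfrac32\sqrt{2\rho^2(\log_2h)/s}=\tfrac32\sqrt{2/5}<1.$$

Thus $d=d^0+\sum_bw^b$ is a convex combination of $d^0$ and the points $d^0+w^b/\lambda_b$. So $d\in C$.

*Step 3.* On the subspace $e=0$, write the given affine function as $\alpha^\top d-\beta$. It is nonpositive on $Q$. The support function of $Q$ is the infimal convolution of those of the cube and the ball. Hence $\alpha=\alpha'+\alpha''$ for some $\alpha',\alpha''$ with

$$\|\alpha'\|_1+\rho\|\alpha''\|_2\le\beta.$$

(This splitting is standard for sums of random signs; see Montgomery-Smith [1990].) For a sign vector $d$, the inequality $\alpha^\top d>\beta$ implies $\alpha''^\top d>\rho\|\alpha''\|_2$. By Hoeffding's inequality, this holds for at most a fraction $\exp(-\rho^2/2)$ of the sign vectors. □

For a set $V'$ of binary points, let $\mathcal I(V')$ be the instance with $X=\{0,1\}^n$, two equally likely scenarios, and

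$$c^\top x=\frac1{4n}\sum_{i=1}^nx_i,\qquad f(x,1)=\begin{cases}0,&x\in V',\\ n^2,&x\notin V',\end{cases}\qquad f(x,2)=\max_i|e_i|.\tag{9}$$

On $Z$ we have $c^\top x=1/8$ and $f(x,2)=0$. In $\mathcal I(V)$, every cut for the first scenario is nonpositive on $V$. By Proposition 4, a master program for $\mathcal I(V)$ has value at most $1/8$ unless it contains at least $\exp(s/(10\log_2h))$ cuts for that scenario.

### 4.3. Planting strong cuts

Set

$$E=\sqrt{h\ln K/\log_2h},\qquad\theta=\big\lfloor\sqrt{h\ln K}/8\big\rfloor,$$

and let $s$ be the power of two with $E\log_2h\le s<2E\log_2h$. Choose $c_0$ so small that

$$\gamma:=\sqrt{(\ln K)(\log_2h)/h}\le2^{-12}.$$

Then $\ln K=\gamma E$ and $s<2\gamma h$. For large $n$ it follows that

$$2\le s\le h/4,\qquad1\le\theta\le h/8,\qquad\frac{\theta^2}{2s}\ge\frac E{1024},\qquad(n+1)K\le K^2\le\exp\Big(\frac E{2048}\Big).\tag{10}$$

The third inequality uses $\theta\ge\sqrt{h\ln K}/16$.

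Draw $K-n$ independent uniform vectors $a\in\{\pm1\}^h$, and put

$$\psi_a(x)=a^\top d-\theta(t+3),\qquad V'=\{x\in V\mid\psi_a(x)\le0\text{ for every drawn }a\}.$$

At every binary point, $\psi_a\le h+\theta h\le n^2$. So each $\psi_a$ is a cut for the first scenario of $\mathcal I(V')$.

This instance has the form (2). For the first scenario, use a binary variable $y_0$ of cost $n^2$, binary variables $\xi_\tau$ for $\tau=-2,\dots,h$, and continuous variables $w_i$, all subject to

$$w_i\ge\pm d_i,\qquad\sum_\tau\xi_\tau=1,\qquad\sum_\tau\tau\xi_\tau\le t+n^2y_0,$$

$$\sum_iw_i\le s\sum_\tau(\tau+3)^2\xi_\tau+n^2y_0,\qquad\psi_a(x)\le n^2y_0\quad\text{for every drawn }a.$$

For the second scenario, use one continuous variable of cost $1$ that is at least $\pm e_i$ for all $i$. Both blocks go into a single matrix $W$, and the right-hand side of each scenario relaxes the rows of the other. This takes $O(K)$ rows and $O(n)$ columns.

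**Proposition 5.** *For large $n$:*

*(a) with probability at least $1/2$, the instance $\mathcal I(V')$ has $v^*=1/2$ and is solved by at most $K$ cuts;*

*(b) each fixed $x\in V$ lies outside $V'$ with probability at most $K\exp(-E/1024)$.*

*Proof.* Fix $x\in Z$. If $a$ agrees with $d$ in exactly $h/2+2\theta$ coordinates, then $a^\top d=4\theta$ and $\psi_a(x)=\theta\ge1$. The probability of this event is

$$2^{-h}\binom h{h/2+2\theta}\ge\frac1{\sqrt{2h}}\Big(1-\frac{4\theta}h\Big)^{2\theta}\ge\frac{\exp(-16\theta^2/h)}{\sqrt n}\ge\frac{K^{-1/4}}{\sqrt n}.$$

Here we used $\binom h{h/2}\ge2^h/\sqrt{2h}$ and $4\theta/h\le1/2$.

At least $K/2$ vectors are drawn, and $K\ge n^2$. So the probability that all of them fail for this $x$ is at most $\exp(-K^{3/4}/(2\sqrt n))\le\exp(-h)$. Since $|Z|=2^h$, with probability at least $1/2$ every point of $Z$ has $\psi_a\ge1$ for some drawn $a$.

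In that event, let $\mathcal K$ consist of the cuts $\psi_a$ for the first scenario and the $n$ cuts $\pm e_i$ for the second. At a point of $Z$, one of the former is at least $1$. At any other binary point, one of the latter is. Hence $F_{\mathcal K}(x)\ge c^\top x+1/2$ on $X$. The point $x=0$ has $d=0$ and $t=h$, so it belongs to $V'$ and $F(0)=1/2$. It is therefore optimal, and it is the unique minimizer of $F_{\mathcal K}$. This proves (a).

For $x\in V$ we have $t+3\ge1$ and $\|d\|_2^2\le s(t+3)^2$. Hoeffding's inequality gives

$$\Pr[\psi_a(x)>0]\le\exp(-\theta^2/(2s)).$$

Part (b) follows from (10) and a union bound. □

*Proof of Theorem 2.* Fix an answer to every request in $\mathcal I(V)$. In $\mathcal I(V')$, give the same answer whenever it is still a correct one, and any correct answer otherwise. The second scenario is the same in both instances, so its answers never change.

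Let $N=\lfloor\exp(E/4096)\rfloor$. Fix the random choices of the method, and run it for $N$ iterations on $\mathcal I(V)$. This run does not depend on the vectors $a$. We have

$$N<\exp(E/10)\le\exp(s/(10\log_2h)),$$

so by Section 4.2 its master value never exceeds $1/8$.

Consider an answer $\ell$ for the first scenario in this run. Identify affine functions with points of $\Re^{n+1}$, and let $B$ be the convex set of functions ranked strictly above $\ell$. Each binary $x$ defines a halfspace

$$H_x=\{\ell'\mid\ell'(x)\le f(x,1)\},$$

with $f$ taken from $\mathcal I(V)$. These halfspaces have a common point, but none in $B$. By Helly's theorem, there is a set $S$ of at most $n+1$ binary points such that

$$B\cap\bigcap_{x\in S}H_x=\emptyset.$$

Passing from $\mathcal I(V)$ to $\mathcal I(V')$ raises $f(\cdot,1)$ on $V\setminus V'$ and changes nothing else. Thus $\ell$ remains a cut. If $S$ does not meet $V\setminus V'$, then $\ell$ also remains top-ranked.

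By induction on the iterations, the runs on the two instances coincide unless one of at most $N(n+1)$ fixed points lies in $V\setminus V'$. By Proposition 5(b) and (10), this has probability at most

$$N(n+1)K\exp(-E/1024)\le\exp(-E/4096)\le1/8$$

for large $n$.

Now average over the random choices of the method, and condition on the event in Proposition 5(a). The conditional probability that the runs differ is at most $1/4$. Hence some choice of the vectors $a$ satisfies parts (a) and (b) of the theorem and makes the runs coincide with probability at least $3/4$. Since $E=\Omega(\sqrt{n\log K/\log n})$, part (c) follows. □

*Remark 4.* The obstacle is a lack of information, and it cannot be removed by making better use of the cuts already received. When the two runs coincide, there is a point $\bar x\in Z$ at which all the answers are nonpositive. These answers are then also correct for $\mathcal I(V\cup\{\bar x\})$, whose optimal value is at most $1/8$. So the answers alone imply no better bound.

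## 5. Conclusions

Tightness at extreme points makes decomposition with a binary first stage finite, but Section 2.2 shows that it does not make it fast, even when one cut proves the optimal value. Under assumption (S), generating cuts at averages of good master solutions matches any $K$ cuts in $\exp(O(\sqrt{n\log n\log K}))$ expected iterations. In the range covered by Theorem 2, no method based on convex selection rules can improve the exponent by more than a factor $O(\log n)$.

These results count rounds of subproblem solves. Each master program is still an integer program, and convexifying a scenario at a fractional point generally costs more than solving it at a binary point. We make no claim about computational performance.

Two questions remain. One is the logarithmic gap between the exponents. The other is whether useful selection rules exist outside the class of Section 4.1. Choosing the cut that removes the most points from a pool of master solutions is a nonconvex criterion, and Theorem 2 does not apply to it.
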